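\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\VIF}{\mathrm{VIF}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Generalized Sobol sensitivity indices for Gaussian inputs:\\
a curse of dimensionality, with a sharp threshold\\ when one input drives the others}
\author{Claude}
\date{Autonomous unpublished manuscript}
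\maketitle

\begin{abstract}
Generalized Sobol indices measure the influence of dependent inputs $X_1,\dots,X_p$ through the hierarchically orthogonal functional decomposition of a model. We study how many model runs are needed to estimate the first order index $S_1$, in the worst case over models of bounded kurtosis, when the inputs have a known Gaussian law. Suppose first that $X_2,\dots,X_p$ are conditionally independent given $X_1$. The cost then has a sharp transition when the variance inflation factor of $X_1$ crosses $2$. Below $2$, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2})$ runs, uniformly in $p$. Above $2$, with equal loadings, every adaptive randomized method needs $e^{cp}$ runs to reach accuracy $1/3$. In that regime, a model may be exponentially close to a function of $X_1$ alone and still have $S_1=0$. Without conditional independence, we prove a stretched exponential lower bound above the same threshold, provided that the pairwise correlations are small and the regression coefficients of $X_1$ satisfy an $\ell_1$ bound. As a consequence, for all but a vanishing fraction of correlation matrices, each first order index needs $\exp(c(p/\log p)^{1/4})$ runs.

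\medskip\noindent\textbf{AMS Subject Classification:} 62G08, 62H99, 65Y20
\end{abstract}

\section{Introduction}

Variance-based sensitivity analysis shares the variance of an output $Y=\eta(X_1,\dots,X_p)$ among the inputs. For independent inputs, the shares are the Sobol indices~\cite{sobol}, which come from the decomposition of Hoeffding~\cite{hoef}. They owe much of their success to a computational fact. Although the decomposition has $2^p$ terms, a first order index can be estimated by Monte Carlo at a cost that does not depend on $p$.

For dependent inputs, Stone~\cite{stone} and Hooker~\cite{hooker} only require each term to be orthogonal to the functions of fewer of its own variables. This gives the hierarchically orthogonal functional decomposition (HOFD), from which Chastaing, Gamboa and Prieur~\cite{cgp12} define generalized Sobol indices. In~\cite{cgp15}, the same authors estimate these indices by a hierarchically orthogonal Gram-Schmidt (HOGS) procedure followed by least squares. They observe that the full decomposition is out of reach beyond a handful of inputs. They therefore truncate it at a low interaction order, chosen from the effective dimension of the model, and then select coefficients. Other methods rely on orthogonal polynomials~\cite{li,rahman}, boosting~\cite{champion}, tree ensembles~\cite{benard} or explicit Riesz bases~\cite{ferrere}. In practice, they are also run on a truncated decomposition. The available guarantees hold for a fixed $p$~\cite{huang,cgp15,benard}, or for a model that is exactly of low order~\cite{champion}.

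This leaves a basic question open. Is the curse of dimensionality met in~\cite{cgp15} a defect of the methods, or does it belong to the indices? In this paper, we show that it belongs to the indices, already for Gaussian inputs with a known law. The relevant parameter is the variance inflation factor $\VIF$ of $X_1$, and its critical value is $2$. At this value, the other inputs explain exactly half of the variance of $X_1$. We count model runs in the worst case over models of bounded kurtosis, and we obtain the following results.
\begin{itemize}
\item Assume that the other inputs are conditionally independent given $X_1$. If $\VIF<2$, the index $S_1$ of the full, untruncated HOFD can be estimated at the Monte Carlo rate, uniformly in $p$. If $\VIF$ stays above $2$, the cost of any method is exponential in the effective number of inputs that carry the dependence (Theorem~\ref{th:cost}).
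\item For general Gaussian laws with pairwise correlations at most $\rho$, a $\VIF$ that stays above $2$ forces a cost $\exp(c\rho^{-1/2})$, under an $\ell_1$ condition on the regression of $X_1$ (Theorem~\ref{th:general}). This covers most correlation matrices of large size (Corollary~\ref{cor:random}).
\end{itemize}
The hard models are very close to a function of $X_1$ alone. Hence, a small truncation error does not justify truncating the HOFD. By contrast, for the same laws and models, Shapley effects~\cite{song,owenprieur} can be estimated with a number of runs that does not depend on $p$.

The closest dimension-free result that we know is due to Guo and Zhang~\cite{guo}. For Gaussian inputs, they control the components of an \emph{additive} model by the smallest eigenvalue of the correlation matrix. Our results show that no such control survives once all interactions are allowed. The existence conditions of~\cite{cgp12,idrissi} and the three-variable Gaussian analysis of~\cite{kuskova} do not address growth in $p$. We know of no earlier lower bound on the growth with $p$ of the cost of a generalized Sobol index.

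We use several known tools: the Wick calculus~\cite{janson}, the Hermite description of the HOFD spaces given by Rahman~\cite{rahman}, and the averaging argument of Bakhvalov~\cite{bakhvalov} for randomized methods. Two ingredients are new. The first one is an explicit product whose norm is exponentially small and whose main effect is exactly a sine wave. The second one is a representation of the main effect by a signed particle system, which we dominate by a system with independent sites.

Section~\ref{s2} sets the notation and defines the indices for Gaussian inputs. Section~\ref{s3} describes the transition for the main effect, and Section~\ref{s4} turns it into bounds on the number of runs. Two families of laws are examined in Section~\ref{s5}. The proofs are gathered in Appendix~\ref{app}.

\section{Generalized Sobol sensitivity indices for Gaussian inputs}\label{s2}

\subsection{First settings}

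We keep the notation of~\cite{cgp15}. Thus $[1:p]=\{1,\dots,p\}$, the symbol $\subset$ is the strict inclusion, $\X_u=(X_i)_{i\in u}$, and $-u$ is the complement of $u$. Throughout the paper, $p\ge2$ and
\begin{equation}
\boxed{\ \X \text{ is a centered Gaussian vector with invertible covariance, and } V(X_1)=1.\ }\tag{C.1}
\end{equation}
The indices do not change when each input is transformed by a continuous strictly increasing map. All results therefore extend to Gaussian copulas.

We write $\ps\cdot\cdot$ and $\|\cdot\|$ for the inner product and the norm of $L^2(P_\X)$, and $\|\cdot\|_q$ for the norm of $L^q(P_\X)$. The space $H_u$ consists of the square-integrable functions of $\X_u$, and
\[
H_u^0=\{h\in H_u:\ h\perp H_v\ \text{ for all } v\subset u\}.
\]
The variance inflation factor of $X_1$ is
\[
\VIF=\frac1{V(X_1\mid \X_{-1})},\qquad\text{and we set}\quad \Gamma=\VIF-1 .
\]
Finally, $h_n$ is the normalized Hermite polynomial of degree $n$ in $X_1$, and $f_\omega=\sin(\omega X_1)$.

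\subsection{The decomposition and the indices}

Correlated Gaussian vectors do not satisfy the density condition of~\cite{cgp12}. They need not satisfy the angle condition of~\cite{idrissi} either, as shown in~\cite{kuskova}. For completeness, we give in the appendix a short proof of the next statement. It is close to a theorem of Hartz~\cite{hartz} on the closedness of sums of Fock spaces.

\begin{proposition}\label{pr:exist}
Under (C.1), every $\eta\in L^2(P_\X)$ can be written in a unique way as $\eta=\sum_{u\subseteq[1:p]}\eta_u$ with $\eta_u\in H_u^0$. The maps $\eta\mapsto\eta_u$ are bounded.
\end{proposition}

Applied to $\X_v$, the proposition gives $H_v=\sum_{u\subseteq v}H_u^0$. Our spaces $H_u^0$ thus agree with the recursive ones of~\cite{cgp15}. Moreover, a function of $\X_v$ has the same components whether or not the other inputs are taken into account.

We denote by $\Pi_1:\eta\mapsto\eta_1$ the main effect operator. It vanishes on $H_{-1}$. By hierarchical orthogonality, the first order index of~\cite{cgp12,cgp15} is
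\begin{equation}\label{eq:S1}
S_1=\underbrace{\frac{V(\eta_1)}{V(Y)}}_{\mathrm{VS}_1}
+\underbrace{\frac{\sum_{v\not\ni1}\Cov(\eta_1,\eta_v)}{V(Y)}}_{\mathrm{CoVS}_1}
=\frac{\ps{\Pi_1\eta}{\eta}}{V(Y)} .
\end{equation}

\section{Stability of the main effect}\label{s3}

We say that $X_1$ drives the other inputs if
\begin{equation}
\boxed{\ X_j=a_jX_1+Z_j\ \ (2\le j\le p),\quad a_j\ne0,\quad X_1,Z_2,\dots,Z_p\ \text{i.i.d. } N(0,1).\ }\tag{C.2}
\end{equation}
Up to scaling, these are the Gaussian laws in which $X_2,\dots,X_p$ are correlated with $X_1$ and conditionally independent given $X_1$. Under (C.2), we have $\Gamma=\sum_j a_j^2$. The effective number of inputs that carry the dependence is
\[
p_*=\frac{\sum_j a_j^2}{\max_j a_j^2}.
\]
It equals $p-1$ when the loadings $a_j$ are equal.

\begin{theorem}\label{th:stab}
Assume (C.2).
\begin{enumerate}[(i)]
\item If $\VIF<2$, there are centered polynomials $(g_n)_{n\ge1}$, which depend only on the law of $\X$, such that for all $\eta\in L^2(P_\X)$,
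\begin{equation}\label{eq:rep}
\eta_1=\E(Y\mid X_1)-\E(Y)-\sum_{n\ge1}\ps{\eta}{g_n}\,h_n,
\qquad
\Lambda:=\sum_{n\ge1}\|g_n\|\le\frac{17}{(2-\VIF)^2}.
\end{equation}
In particular, $|S_1|\le1+\Lambda$ for every nonconstant model.
\item Let $0<\theta\le1$ and let $q\ge4$ be an even integer. There is $c=c(\theta,q)>0$ with the following property. If $\VIF\ge2+\theta$, there are $\omega\ge\sqrt{cp_*}$ and a real analytic function $\delta$ such that
\[
\|\delta\|_q\le2e^{-cp_*},\qquad \E(\delta\mid X_1)=0,\qquad \Pi_1\delta=-f_\omega .
\]
In particular, $S_1=1$ for the model $f_\omega$, whereas $S_1=0$ for the model $f_\omega+\delta$.
\end{enumerate}
\end{theorem}

The function in (ii) is explicit. With $\mu_j=\omega a_j/\Gamma$ and $\sigma=\sum_j\mu_j^2=\omega^2/\Gamma$, it is
\begin{equation}\label{eq:delta}
\delta=e^{-\sigma\left(1-\frac1{2\Gamma}\right)}\,
\Imag\Big\{e^{\ii\omega(1-1/\Gamma)X_1}\Big[\prod_{j=2}^p\big(1+e^{2\mu_j^2+2\ii\mu_jZ_j}-e^{\mu_j^2/2+\ii\mu_jZ_j}\big)-1\Big]\Big\}.
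\end{equation}

The next result explains the value $2$, and shows that it is not tied to (C.2). Recall that the $n$th Wiener chaos is the space of polynomials of degree $n$ in $\X$ that are orthogonal to all polynomials of lower degree.

\begin{proposition}\label{pr:degree}
Assume (C.1) and let $p\to\infty$. Suppose that the pairwise correlations are at most $p^{-1/2+o(1)}$ in absolute value, and that the smallest eigenvalue of the correlation matrix is at least $p^{-o(1)}$. Then, for each fixed $n\ge1$, the norm of $\Pi_1$ on the $n$th Wiener chaos is
\[
\sqrt{1+(\VIF-1)^n}+o(1).
\]
\end{proposition}

For $n=1$, this is the usual inflation $\sqrt{\VIF}$ of linear regression. As $n$ grows, the inflation dies out if $\VIF<2$, and it compounds if $\VIF>2$.

\section{Estimation of the generalized sensitivity indices}\label{s4}

\subsection{The number of model runs}

For $K\ge3$, let $\cM_K$ be the class of continuous models $\eta$ such that $0<V(Y)<\infty$ and $\E(Y-\E Y)^4\le K\,V(Y)^2$. Let $\cM^b$ be the class of those $\eta\in\cM_3$ that also satisfy $|\eta|\le2$ and $V(Y)\ge1/3$.

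\begin{definition}
A method with $N$ runs knows $P_\X$, evaluates $\eta$ without error at no more than $N$ points, and returns a number $\hat S_1$. The points may be chosen at random and may depend on the values already observed. For a class $\cM$, we denote by $N(\varepsilon,\cM)$ the smallest $N$ for which some method satisfies $P(|\hat S_1-S_1|\le\varepsilon)\ge2/3$ for all $\eta\in\cM$.
\end{definition}

This covers the HOGS procedure with any basis, truncation or penalty. Only model runs are counted, and all other computations are free.

\subsection{A Monte Carlo procedure below the threshold}

Assume (C.2) and $\VIF<2$. By (\ref{eq:S1}) and (\ref{eq:rep}),
\begin{equation}\label{eq:split}
V(Y)\,S_1=V(\E(Y\mid X_1))-\sum_{n\ge1}\ps\eta{h_n}\ps\eta{g_n}.
\end{equation}
We estimate the first term by the pick-freeze device~\cite{sobol}, and the series by importance sampling.

\medskip\noindent\textbf{\emph{Corrected pick-freeze Procedure}}
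\begin{enumerate}\itshape
\item Draw $\X,\X',\X''$ independently from $P_\X$. Draw $\X^*$ by keeping $X_1$ and resampling the other coordinates of $\X$ from their conditional law.
\item Independently, draw $n\ge1$ with probability $\|g_n\|/\Lambda$. Given $n$, draw $\mathbf U$ from $h_n^2\,dP_\X$ and $\mathbf U'$ from $\|g_n\|^{-2}g_n^2\,dP_\X$, independently.
\item Run the model at these six points, and compute
\begin{gather*}
A_0=\tfrac12\big(\eta(\X')-\eta(\X'')\big)^2,\qquad
A_1=\big(\eta(\X)-\eta(\X')\big)\big(\eta(\X^*)-\eta(\X'')\big),\\
A_2=\Lambda\|g_n\|\,\frac{\eta(\mathbf U)-\eta(\X')}{h_n(\mathbf U)}\cdot\frac{\eta(\mathbf U')-\eta(\X'')}{g_n(\mathbf U')}.
\end{gather*}
\item Average over $M$ independent repetitions, and return $\hat S_1=(\bar A_1-\bar A_2)/\bar A_0$.
\end{enumerate}

\subsection{Main results}

\begin{theorem}\label{th:cost}
Assume (C.2), and let $K\ge3$.
\begin{enumerate}[(i)]
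\item If $\VIF<2$, the above procedure gives, for an absolute constant $C$ and all $0<\varepsilon<1$,
\[
N(\varepsilon,\cM_K)\le\frac{CK}{(2-\VIF)^4\,\varepsilon^2}.
\]
\item For each $\theta>0$, there is $c>0$ such that, if $\VIF\ge2+\theta$,
\[
N(1/3,\cM_K)\ge c\,e^{cp_*}
\qquad\text{and}\qquad
N(1/3,\cM^b)\ge c\,\exp\big(c/\max_j a_j^2\big).
\]
\end{enumerate}
\end{theorem}

A weaker lower bound holds above the same threshold without conditional independence. Its assumptions only bear on a subset of the inputs.

\begin{theorem}\label{th:general}
For each $\theta>0$, there is $c>0$ with the following property. Assume (C.1) with unit variances. Suppose that, for some $w\subseteq[2:p]$ and some $0<\rho<1$,
\begin{itemize}
\item[(H.1)] $|\Cov(X_i,X_j)|\le\rho$ for all distinct $i,j\in\{1\}\cup w$;
\item[(H.2)] $1/V(X_1\mid\X_w)\ge2+\theta$;
\item[(H.3)] $\E(X_1\mid\X_w)=\sum_{j\in w}\beta_jX_j$ with $\sum_j|\beta_j|\le\rho^{-1-c}$.
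\end{itemize}
Then $N(1/3,\cM_3)\ge c\,\exp(c\rho^{-1/2})$.
\end{theorem}

For the laws of Proposition~\ref{pr:degree}, (H.1) and (H.3) hold for large $p$ with $w=[2:p]$ and $\rho=p^{-1/2+o(1)}$. By Theorem~\ref{th:cost}(i) with equal loadings, the constant $2$ in (H.2) cannot be lowered.

\section{Application}\label{s5}

\paragraph*{Test case 1: equal loadings.}
Take $a_j^2=\Gamma/(p-1)$ in (C.2), with $\Gamma$ fixed. The pairwise correlations are $O(p^{-1/2})$. The eigenvalues of the covariance matrix lie between $(1+\sqrt\Gamma)^{-2}$ and $(1+\sqrt\Gamma)^2$. For $\VIF=1.9$, the number of runs is bounded uniformly in $p$. For $\VIF=2.1$, it is exponential in $p$, even on the class $\cM^b$ of bounded models. Both values are far below the levels $5$ or $10$ at which collinearity is usually reported.

\paragraph*{Test case 2: a typical correlation matrix.}
Let $R$ be the Gram matrix of $p$ independent uniform unit vectors of $\R^d$, with $d\ge p$. This is the law of a sample correlation matrix of independent Gaussian variables with $d$ degrees of freedom. Its density is proportional to $(\det R)^{(d-p-1)/2}$ \cite[Section 5.1]{muirhead}. For $d=p+1$, the matrix $R$ is thus uniform on the set of all correlation matrices.

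\begin{corollary}\label{cor:random}
Let $p\le d\le1.9\,p$. There is an absolute constant $c>0$ such that, with probability tending to $1$ as $p\to\infty$, the law $N(0,R)$ has the following property. For every $i\in[1:p]$, estimating $S_i$ to accuracy $1/3$ on $\cM_3$ requires at least $\exp(c(p/\log p)^{1/4})$ runs.
\end{corollary}

\paragraph*{Interpretation.}
In~\cite{cgp15}, the role of an input is read from the pair $(\mathrm{VS}_1,\mathrm{CoVS}_1)$, and the reliability of this reading is left open. Consider Test case 1 with $\VIF>2$, and the model $\eta=f_\omega+t\delta$ for a fixed real number $t$. Its main effect is $(1-t)f_\omega$. Hence, as $p\to\infty$,
\[
S_1\to1-t,\qquad \mathrm{VS}_1\to(1-t)^2,\qquad \mathrm{CoVS}_1\to t(1-t).
\]
Yet, for each $t$, the input $X_1$ alone explains all of the variance except for an exponentially small fraction. So $S_1$ can approach any real value on models that are practically univariate. Under (C.2) with $\VIF<2$, formula (\ref{eq:rep}) rules this out, since it gives $\|\Pi_1\|\le1+\Lambda$ in every dimension.

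\section{Conclusions and perspectives}

For Gaussian inputs, no method can avoid the curse of dimensionality for generalized Sobol indices on the whole class of models with bounded kurtosis. When one input drives the others, the transition for its index occurs exactly at $\VIF=2$.

Our lower bounds are worst case and asymptotic, and we have not tried to make their constants useful for small $p$. They do not concern models that are exactly of low order. The positive result is proved only under (C.2), and only for the index of the driver. The critical case $\VIF=2$ remains open, as does the case of equicorrelated inputs. We also do not know whether the bound of Corollary~\ref{cor:random} can be raised to $e^{cp}$.

\appendix
\section{Proofs}\label{app}

\subsection*{New settings}

Let $\cL$ be the linear span of $X_1,\dots,X_p$, and let $\cL_u$ be that of $\X_u$. Let $\R[\cL]$ be the algebra of formal polynomials in the elements of $\cL$. Given an orthonormal basis $(\xi_j)$ of $\cL$, the Wick map $W$ sends the monomial $\xi^m$ to the random variable $\prod_j\mathrm{He}_{m_j}(\xi_j)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. This map does not depend on the basis.

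We identify a formal polynomial $P$ with $W[P]$. \emph{In Sections A.1 to A.4, products and exponentials of elements of $\cL$ are formal, unless they are the result of applying $W$.} Complex coefficients are handled by linearity. We use the following standard facts \cite[Chapters 3--5]{janson}.
\begin{itemize}
\item[(W1)] The monomials $\xi^m$ are orthogonal, with $\|\xi^m\|^2=m!$. The homogeneous polynomials of degree $n$ form the $n$th chaos, and $\R[\cL_u]$ is dense in $H_u$. In particular, $h_n=X_1^n/\sqrt{n!}$, and $\|yP\|\ge\|y\|\,\|P\|$ for $y\in\cL$.
\item[(W2)] $\E(\cdot\mid\X_u)$ is the algebra homomorphism that extends the orthogonal projection of $\cL$ onto $\cL_u$. So, if $y\perp\cL_u$, every multiple of $y$ is orthogonal to $H_u$.
\item[(W3)] If $P$ and $Q$ are built on orthogonal subspaces of $\cL$, then $W[PQ]$ is the ordinary product of the independent variables $W[P]$ and $W[Q]$.
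\item[(W4)] For $\ell\in\cL$, the series $e^{\ii\ell}$ converges in $L^2$, and $W[e^{\ii\ell}]=\exp(\ii\ell+\|\ell\|^2/2)$.
\item[(W5)] If $P$ is homogeneous of degree $n$, then $\|P\|_4\le3^{n/2}\|P\|$.
\end{itemize}
For $i\in u$, we set $y_i^u=X_i-\E(X_i\mid\X_{u\setminus i})$.

\subsection{Preliminary results}

The first lemma is the description of Rahman~\cite{rahman}, in Wick notation.

\begin{lemma}\label{le:pure}
$H_u^0$ is the closure of $\big(\prod_{i\in u}y_i^u\big)\R[\cL_u]$.
\end{lemma}

\begin{proof}
Conditional expectations preserve the degree, so it is enough to consider polynomials. By (W2), $P\in\R[\cL_u]$ satisfies $\E(P\mid\X_{u\setminus i})=0$ if and only if $y_i^u$ divides $P$. Up to scaling, $(y_i^u)_{i\in u}$ is the dual basis of $(X_i)_{i\in u}$. These linear forms are therefore pairwise coprime, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:exist}]
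In each degree, the space $\R[\cL_u]$ is finite-dimensional, and it is the orthogonal sum of $\sum_{v\subset u}\R[\cL_v]$ and a subspace of $H_u^0$. By induction on $|u|$, every polynomial belongs to $\sum_uH_u^0$.

Fix $u$. For $i\in u$, the variable $\E(y_i^{[1:p]}\mid\X_u)$ is a nonzero multiple of $y_i^u$. Hence some multiple $y_i$ of $y_i^{[1:p]}$ can be written $y_i=y_i^u+z_i$ with $z_i\perp\cL_u$. For $h=\prod_{i\in u}y_i^u\cdot P$ with $P\in\R[\cL_u]$, set
\[
T_uh=\prod_{i\in u}y_i\cdot P=\sum_{v\subseteq u}\ \prod_{i\in v}z_i\cdot\prod_{i\in u\setminus v}y_i^u\cdot P .
\]
By (W3) and (W1), the term indexed by $v$ has norm at most $\|\prod_{i\in v}z_i\|\,\|h\|/\prod_{i\in v}\|y_i^u\|$. So $T_u$ extends to a bounded operator on $H_u^0$. By (W2), $\E(T_uh\mid\X_u)=h$, and $T_uh\perp H_v$ unless $v\supseteq u$.

Consequently, if $\eta=\sum_v\eta_v$ with $\eta_v\in H_v^0$, then
\[
\|\eta_u\|^2=\Big\langle\eta-\sum_{v\supset u}\eta_v,\ T_u\eta_u\Big\rangle .
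\]
A downward induction on $|u|$ gives $\|\eta_u\|\le C\|\eta\|$, where $C$ depends only on $P_\X$. The sum $\sum_uH_u^0$ is thus direct and closed. Since it contains the polynomials, it equals $L^2(P_\X)$.
\end{proof}

Under (C.2), set $s_v=\sum_{j\in v}a_jZ_j$ for $v\subseteq[2:p]$, and $s=s_{[2:p]}$. For $u=\{1\}\cup v$, we have $y_j^u=Z_j$ for $j\in v$. Also, $y_1^u$ is proportional to $X_1-s_v$, which is orthogonal to $\cL_v$. Lemma~\ref{le:pure} then reads
\begin{equation}\label{eq:purestar}
H^0_{\{1\}\cup v}=\text{closure of }\ (X_1-s_v)\prod_{j\in v}Z_j\cdot\R[X_1,\mathbf Z_v].
\end{equation}

\subsection{The main effect above the threshold}

Theorem~\ref{th:stab}(ii) follows from the next lemma, since $\omega^2=\Gamma\sigma\ge\sigma$.

\begin{lemma}\label{le:delta}
Assume (C.2). For any $\omega>0$, the function (\ref{eq:delta}) satisfies $\Pi_1\delta=-f_\omega$ and $\E(\delta\mid X_1)=0$. Let $0<\theta\le1$ and let $q\ge4$ be even. There is $\mu=\mu(\theta,q)>0$ such that, if $\Gamma\ge1+\theta$ and $\omega$ is chosen so that $\max_j|\mu_j|=\mu$, then
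\[
\sigma=\mu^2p_*\qquad\text{and}\qquad\|\delta\|_q\le2e^{-\theta\sigma/8}.
\]
\end{lemma}

\begin{proof}
Let $F=\exp(\ii\sum_{j\ge2}\mu_jX_j)$. It lies in $H_{-1}$, so $\Pi_1F=0$. Since $\sum_j\mu_ja_j=\omega$, we have
\[
F=e^{\ii\omega X_1}\sum_{v\subseteq[2:p]}Q_v,\qquad Q_v=\prod_{j\in v}(e^{\ii\mu_jZ_j}-1).
\]
Set $\omega'=\omega(1-1/\Gamma)$ and $\ell_v=\omega'X_1+\sum_{j\in v}\mu_jZ_j$. Then $\omega X_1-\ell_v=\frac\omega\Gamma(X_1-s_v)$. For $v\neq\emptyset$, each homogeneous part of $(e^{\ii\omega X_1}-e^{\ii\ell_v})Q_v$ is therefore divisible by $(X_1-s_v)\prod_{j\in v}Z_j$. By (\ref{eq:purestar}), this series is annihilated by $\Pi_1$. Hence
\[
\Delta:=\sum_{v\ne\emptyset}e^{\ii\ell_v}Q_v
=e^{\ii\omega'X_1}\Big[\prod_j\big(1+e^{2\ii\mu_jZ_j}-e^{\ii\mu_jZ_j}\big)-1\Big]
\]
satisfies $\Pi_1\Delta=\Pi_1(F-e^{\ii\omega X_1})=1-e^{\ii\omega X_1}$.

Note that $(\omega^2-\omega'^2)/2=\sigma(1-\frac1{2\Gamma})$. By (W3) and (W4), the function (\ref{eq:delta}) is $\delta=e^{-\omega^2/2}\Imag W[\Delta]$. This gives $\Pi_1\delta=-f_\omega$.

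Write the factors of the product in (\ref{eq:delta}) as $1+\varphi_j$. The $\varphi_j$ are centered, independent, and independent of $X_1$, so $\E(\delta\mid X_1)=0$. As $\mu_j\to0$, both $\Real\varphi_j$ and $|\varphi_j|^2$ are $O(\mu_j^2)$ in every $L^r$ with $r<\infty$. Moreover,
\[
\E\Real\varphi_j=0,\qquad \E|\varphi_j|^2=e^{4\mu_j^2}-2e^{2\mu_j^2}+e^{\mu_j^2}=\mu_j^2+O(\mu_j^4).
\]
Expanding $|1+\varphi_j|^q=(1+2\Real\varphi_j+|\varphi_j|^2)^{q/2}$, we get $\|1+\varphi_j\|_q\le\exp(\mu_j^2/2+C_q\mu_j^4)$ for $|\mu_j|\le1$. By independence,
\[
\|\delta\|_q\le2\exp\Big(-\sigma\Big[\tfrac12\big(1-\tfrac1\Gamma\big)-C_q\mu^2\Big]\Big).
\]
Since $1-1/\Gamma\ge\theta/2$, it is enough to take $\mu\le1$ with $C_q\mu^2\le\theta/8$.
\end{proof}

\subsection{The main effect below the threshold}

We first study the functions that describe one site of the particle system. For $x\ge0$, define a positive measure $\nu_x$ on $[0,x]$ by
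\[
\int\varphi\,d\nu_x=e^{-x}\Big[\varphi(x)+\sqrt2\int_0^x\varphi(t)\sinh\big(\sqrt2(x-t)\big)\,dt\Big].
\]
Set $w_0(x)=1$, and $w_k(x)=\int\frac{t^k}{k!}\,d\nu_x(t)$ for $k\ge1$.

\begin{lemma}\label{le:site}
For $k\ge1$, we have $w_k(0)=0$ and $0\le w_k(x)\le e^{(\sqrt2-1)x}$. Further,
\begin{equation}\label{eq:ode}
w_1'=w_0+\sum_{k\ge2}w_k-2w_1,\qquad w_k'=w_{k-1}-w_k\quad(k\ge2),
\end{equation}
and
\begin{equation}\label{eq:key}
\Big(\int\sqrt{e^t(e^t-1)}\,d\nu_x(t)\Big)^2\le e^x-1 .
\end{equation}
\end{lemma}

\begin{proof}
Expanding the hyperbolic sine gives $e^xw_k(x)=\sum_{l\ge0}2^lx^{k+2l}/(k+2l)!$ for $k\ge1$. This proves the first claims and the equations for $k\ge2$. It also gives
\[
w_1=\frac{e^{-x}\sinh(\sqrt2x)}{\sqrt2},\qquad
I_0:=\sum_{k\ge1}w_k=e^{-x}\big(\cosh(\sqrt2x)+\sqrt2\sinh(\sqrt2x)\big)-1 .
\]
Hence $w_1'=1+I_0-3w_1$, which is the equation for $k=1$.

We have $I_0=\int(e^t-1)\,d\nu_x$. Let $I_1=\int e^t\,d\nu_x=I_0+e^{-x}\cosh(\sqrt2x)$. By the Cauchy-Schwarz inequality, the left side of (\ref{eq:key}) is at most $I_0I_1$. With $y=e^{(\sqrt2-1)x}\ge1$ and $z=e^{-(\sqrt2+1)x}\le1$,
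\[
I_0=\tfrac{1+\sqrt2}2\,y+\tfrac{1-\sqrt2}2\,z-1,\qquad
I_1=\tfrac{2+\sqrt2}2\,y+\tfrac{2-\sqrt2}2\,z-1 .
\]
The terms in $yz$ cancel in the product, and
\[
(I_0I_1)'=\tfrac{2+\sqrt2}2\,y^2-\tfrac{1+\sqrt2}2\,y+\tfrac{2-\sqrt2}2\,z^2+\tfrac{\sqrt2-1}2\,z
\ \le\ \tfrac{2+\sqrt2}2\,y^2-\tfrac{1+\sqrt2}2\,y+\tfrac12 .
\]
Subtract the last expression from $e^x=y^{1+\sqrt2}$. The difference vanishes at $y=1$. Its derivative in $y$ is $(1+\sqrt2)(y^{\sqrt2}-\sqrt2y+\frac12)$, which is positive because $y^{\sqrt2}\ge1+\sqrt2(y-1)$ and $\sqrt2<3/2$. So $(I_0I_1)'\le e^x$. As $I_0(0)=0$, we obtain (\ref{eq:key}).
\end{proof}

\begin{lemma}\label{le:dual}
Assume (C.2). Let $0<\lambda\le1$ satisfy $\lambda\Gamma<1$ and $\Gamma<2\lambda$. For each $n\ge1$, there is $g_n$ in the $n$th chaos such that $\Pi_1^*h_n=h_n-g_n$, and
\begin{equation}\label{eq:gn}
\|g_n\|\le\frac{1+2\Gamma}{\sqrt{1-\lambda\Gamma}}\int_0^\infty e^{-\left(1-\frac\Gamma{2\lambda}\right)T}\sqrt{\frac{T^n}{n!}}\;dT .
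\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a polynomial identity.} Set $\psi_{j,0}=1$ and
\[
\psi_{j,k}=(X_1+Z_j/a_j)^k-X_1^k\quad(k\ge1),\qquad
\Psi_m=\prod_{j=2}^p\psi_{j,m_j}\quad(m\in\mathbb N^{[2:p]}).
\]
The polynomial $\Psi_m$ is homogeneous of degree $|m|=\sum_jm_j$. Call $Z$-support of a monomial in $(X_1,\mathbf Z)$ the set of $j$ such that $Z_j$ divides it, and let $v(m)=\{j:m_j\ge1\}$. Then $\Psi_m$ is the sum of the terms with $Z$-support $v(m)$ in the expansion of $\prod_j(X_j/a_j)^{m_j}$.

We claim that $\Psi_m\perp H^0_{\{1\}\cup v}$ for all $m\neq0$ and all $v\subseteq[2:p]$. By (\ref{eq:purestar}), an element $h$ of this space only involves monomials with $Z$-support $v$. If $v\ne v(m)$, the claim follows from (W1). If $v=v(m)$, then $\ps{\Psi_m}h=\ps{\prod_j(X_j/a_j)^{m_j}}h$, which is zero because $h\perp H_v$.

Suppose that we find real numbers $c_m$ such that
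\begin{equation}\label{eq:unit}
\sum_{|m|=n}c_m\Psi_m=1\quad\text{on the affine space }\mathcal A=\{X_1=s=1\},
\end{equation}
where $X_1$ and the $Z_j$ are viewed as indeterminates. Set $G_n=\sum_{|m|=n}c_m\Psi_m$. By homogeneity, $X_1^n-G_n$ vanishes on the hyperplane $\{X_1=s\}$. It is thus a multiple of $X_1-s$, and it is orthogonal to $H_{-1}$ by (W2). Together with the claim, this shows that $X_1^n-G_n\perp H_u^0$ for all $u\ne\{1\}$, and that $G_n\perp H_1^0$. Hence $\ps\eta{X_1^n-G_n}=\ps{\eta_1}{X_1^n}$ for all $\eta$, and we can take $g_n=G_n/\sqrt{n!}$.

\smallskip
\emph{Step 2: a signed particle system.} Let $\gamma_j=a_j^2$. A direct computation gives
\[
a_jZ_j\,\psi_{j,0}=\gamma_j\psi_{j,1},\qquad
a_jZ_j\,\psi_{j,k}=\gamma_j\big(\psi_{j,k+1}-X_1\psi_{j,k}-X_1^k\psi_{j,1}\big)\quad(k\ge1).
\]
Let $e_j$ be the $j$th unit multi-index, and let $m^{(j)}$ be $m$ with $m_j$ replaced by $1$. On $\mathcal A$, we have $\Psi_m=\sum_ja_jZ_j\Psi_m$. Therefore, on $\mathcal A$,
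\begin{equation}\label{eq:rule}
D(m)\Psi_m=\sum_j\gamma_j\Psi_{m+e_j}-\sum_{j:\,m_j\ge2}\gamma_j\Psi_{m^{(j)}},
\qquad
D(m)=1+2\sum_{j:\,m_j=1}\gamma_j+\sum_{j:\,m_j\ge2}\gamma_j .
\end{equation}
One may think of $m_j$ as a number of particles at site $j$. A move adds one particle, or resets a crowded site to one particle with a negative sign. Set $r(m,m')=\gamma_j$ if $m'$ is obtained from $m$ by such a move at site $j$, and $r(m,m')=0$ otherwise. Let $\mathcal P(m,m')=r(m,m')/D(m)$.

We now bound the total weight $\sum_{k\ge0}\mathcal P^k(0,m)$ of the paths from $0$ to $m$. Define
\[
\phi_T(m)=e^{-T}\prod_jw_{m_j}(\gamma_jT),\qquad U(m)=\int_0^\infty\phi_T(m)\,dT .
\]
Since $\Gamma<2$, Lemma~\ref{le:site} shows that $\phi_T(m)$ decays exponentially in $T$. By (\ref{eq:ode}),
\[
\partial_T\phi_T(m)=-D(m)\phi_T(m)+\sum_{m'}\phi_T(m')\,r(m',m).
\]
Integrating in $T$, we get
\[
D(m)U(m)=\mathbf 1_{m=0}+\sum_{m'}D(m')U(m')\,\mathcal P(m',m).
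\]
All terms are nonnegative, so iterating this identity yields
\begin{equation}\label{eq:green}
\sum_{k\ge0}\mathcal P^k(0,m)\le D(m)U(m)\le(1+2\Gamma)\,U(m)<\infty .
\end{equation}

Start from $1=\Psi_0$, and apply (\ref{eq:rule}) repeatedly to every term with $|m|<n$. A move increases $|m|$ by at most one, so only the finitely many indices with $|m|\le n$ occur. After $k$ rounds, the coefficient of a term with $|m|<n$ is at most $\mathcal P^k(0,m)$ in absolute value. By (\ref{eq:green}), it tends to $0$. By (\ref{eq:green}) again, the coefficients of the terms with $|m|=n$ converge. In the limit we obtain (\ref{eq:unit}), with
\[
|c_m|\le(1+2\Gamma)\,U(m).
\]

\smallskip
\emph{Step 3: the norm of $G_n$.} The $\Psi_m$ have nonnegative coefficients in the variables $X_1$ and $Z_j/a_j$, whose monomials are orthogonal. Hence
\begin{equation}\label{eq:mink}
\|G_n\|\le(1+2\Gamma)\Big\|\sum_{|m|=n}U(m)\Psi_m\Big\|\le(1+2\Gamma)\int_0^\infty e^{-T}\|B_{T,n}\|\,dT .
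\end{equation}
Here, with $x_j=\gamma_jT$, the polynomial $B_{T,n}$ is the part of degree $n$ of the entire function
\[
B_T=\prod_j\sum_{k\ge0}w_k(x_j)\psi_{j,k}
=\prod_j\Big[1+\int e^{tX_1}\big(e^{tZ_j/a_j}-1\big)\,d\nu_{x_j}(t)\Big].
\]
Let $\zeta_1,\dots,\zeta_p$ be independent standard complex Gaussian variables, so that $\E\,\zeta_j^k\bar\zeta_j^{\,l}=k!\,\mathbf 1_{k=l}$. By (W1),
\[
\sum_nT^{-n}\|B_{T,n}\|^2=\E\,\big|B_T(\zeta/\sqrt T)\big|^2 .
\]
Given $\zeta_1$, the factors of $B_T(\zeta/\sqrt T)$ are independent, and each is $1$ plus a centered variable. Consider the factor $j$, and write $x=x_j$ and $b=|\zeta_1|/\sqrt T$. Since $\E|e^{t\zeta_j/\sqrt x}-1|^2=e^{t^2/x}-1$, Minkowski's inequality bounds its conditional second moment by
\[
1+\Big(\int e^{tb}\sqrt{e^{t^2/x}-1}\;d\nu_x(t)\Big)^2 .
\]
For $0\le t\le x$, we have $t^2/x\le t$ and
\[
2tb\le\lambda xb^2+\frac{t^2}{\lambda x}\le\lambda xb^2+t+\Big(\frac1\lambda-1\Big)x .
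\]
By (\ref{eq:key}), the conditional second moment is thus at most
\[
1+e^{\lambda xb^2+(1/\lambda-1)x}(e^x-1)\le e^{\lambda xb^2+x/\lambda}.
\]
We multiply over $j$ and use $\sum_jx_j=\Gamma T$. This gives
\[
T^{-n}\|B_{T,n}\|^2\le e^{\Gamma T/\lambda}\,\E\,e^{\lambda\Gamma|\zeta_1|^2}=\frac{e^{\Gamma T/\lambda}}{1-\lambda\Gamma}.
\]
With (\ref{eq:mink}), this proves (\ref{eq:gn}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stab}(i)]
Here $\Gamma<1$, and we apply Lemma~\ref{le:dual} with $\lambda=1$. The expansion $\eta_1=\sum_{n\ge1}\ps\eta{\Pi_1^*h_n}h_n$ gives the formula in (\ref{eq:rep}). With $b=1+(1-\Gamma)/2$, the Cauchy-Schwarz inequality gives
\[
\sum_{n\ge1}\sqrt{T^n/n!}\le\Big(\sum_{n\ge1}b^{-n}\Big)^{1/2}e^{bT/2}=\sqrt{\frac2{1-\Gamma}}\;e^{bT/2}.
\]
Hence
\[
\Lambda\le\frac{3\sqrt2}{1-\Gamma}\int_0^\infty e^{-(1-\Gamma)T/4}\,dT=\frac{12\sqrt2}{(1-\Gamma)^2}\le\frac{17}{(2-\VIF)^2}.\qedhere
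\]
\end{proof}

\subsection{Laws with small correlations}

In this part, the inputs have unit variances and correlations $R_{ij}$. We set $Z_j=X_j-R_{1j}X_1$. These variables are orthogonal to $X_1$, but no longer to each other. Write $\E(X_1\mid\X_{-1})=\sum_j\beta_jX_j$, so that $\sum_j\beta_jR_{1j}=\Gamma/(1+\Gamma)$. Set $s=(1+\Gamma)\sum_j\beta_jZ_j$. Then $X_1-s=(1+\Gamma)(X_1-\E(X_1\mid\X_{-1}))$, which gives
\begin{equation}\label{eq:s}
\ps s{Z_j}=R_{1j},\qquad\|s\|^2=\Gamma,\qquad \Gamma X_1+s\in\cL_{-1}.
\end{equation}
The operator $\Pi_1$ preserves the degree. For $P$ homogeneous of degree $n\ge1$, we can thus define a number $\pi(P)$ by $\Pi_1P=\pi(P)X_1^n$. We denote by $|P|_1$ the sum of the absolute values of the coefficients of $P$ in the variables $(X_1,\mathbf Z)$.

\begin{lemma}\label{le:small}
Assume that $|R_{ij}|\le\rho$ for all $i\ne j$, and that $n^2\rho\le1/100$. Then
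\begin{align*}
|\pi(X_1^j\mathbf Z^m)|&\le6\,(3n\rho^2)^j\rho^{|m|} &&\text{if } 1\le j<n \text{ and } |m|=n-j,\\
\Big|\pi(\mathbf Z^m)+\prod_iR_{1i}^{m_i}\Big|&\le20\,n^2\rho^{n+2} &&\text{if } |m|=n .
\end{align*}
\end{lemma}

\begin{proof}
For $0\le j<n$, let $M_j=\rho^{j-n}\max_{|m|=n-j}|\pi(X_1^j\mathbf Z^m)|$. If an input is regressed on at most $n$ other inputs, the normal equations show that the coefficient vector $b$ satisfies $\|b\|_\infty\le\rho+n\rho\|b\|_\infty$. So $\|b\|_\infty\le2\rho$.

Let $1\le j<n$ and $|m|=n-j$. Let $v$ be the support of $m$, and $u=\{1\}\cup v$. For $i\in v$, the residual $y_i^u$ is orthogonal to $X_1$. It therefore equals $Z_i-\sum_{l\in v\setminus i}b_{il}Z_l$ with $|b_{il}|\le2\rho$. Similarly, $y_1^u$ is proportional to $X_1-s_v$, where $s_v$ is a linear form in $\mathbf Z_v$ whose coefficients are at most $2\rho/(1-2n\rho^2)\le3\rho$ in absolute value.

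Set $Q=\prod_{i\in v}Z_i^{m_i-1}y_i^u$. Then $|Q-\mathbf Z^m|_1\le(1+2n\rho)^n-1\le1/2$. By Lemma~\ref{le:pure}, $(X_1^j-s_v^j)Q\in H_u^0$, so
\[
\pi(X_1^j\mathbf Z^m)=\pi\big(X_1^j(\mathbf Z^m-Q)\big)+\pi(s_v^jQ).
\]
It follows that $M_j\le\frac12M_j+\frac32(3n\rho^2)^jM_0$, that is, $M_j\le3(3n\rho^2)^jM_0$.

Now let $|m|=n$. The polynomial $\prod_i(Z_i+R_{1i}X_1)^{m_i}$ lies in $H_{-1}$, so $\pi$ vanishes on it. Expanding it, we get
\[
\rho^{-n}\Big|\pi(\mathbf Z^m)+\prod_iR_{1i}^{m_i}\Big|
\le\sum_{j=1}^{n-1}\binom njM_j\le3M_0\big((1+3n\rho^2)^n-1\big)\le10\,n^2\rho^2M_0 .
\]
Thus $M_0\le1+M_0/2$. Hence $M_0\le2$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:degree}]
We may assume unit variances, and take $\rho=p^{-1/2+o(1)}$. Let $\pi_0(P)=\ps P{X_1^n-s^n}/n!$. By (\ref{eq:s}), $\pi_0$ takes the value $1$ on $X_1^n$, the value $-\prod_iR_{1i}^{m_i}$ on $\mathbf Z^m$, and the value $0$ on the other monomials of degree $n$. By Lemma~\ref{le:small}, $|(\pi-\pi_0)(X_1^j\mathbf Z^m)|\le C_n\rho^{|m|+2}$.

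Let $\lambda_0$ be the smallest eigenvalue of $R$. The covariance of $\mathbf Z$ is a Schur complement of $R$, so the covariance of $(X_1,\mathbf Z)$ is at least $\lambda_0I$. The squared coefficients of $P$ therefore sum to at most $\lambda_0^{-n}\|P\|^2$. By the Cauchy-Schwarz inequality,
\[
|(\pi-\pi_0)(P)|\le C_n\rho^2\lambda_0^{-n/2}\Big(\sum_{k=0}^n(p\rho^2)^k\Big)^{1/2}\|P\|\le p^{-1+o(1)}\|P\| .
\]
Finally, the operator $P\mapsto\pi_0(P)X_1^n$ has norm $\|X_1^n-s^n\|/\sqrt{n!}=\sqrt{1+\Gamma^n}$.
\end{proof}

\begin{lemma}\label{le:deltagen}
Let $0<\theta\le1$. There are $c,\rho_0>0$, depending only on $\theta$, such that the following holds under (H.1)--(H.3) with $\rho\le\rho_0$. Set $n_0=\lfloor\rho^{-1/2}/10\rfloor$ and $\omega^2=n_0/100$. Then there is a polynomial $\delta$ with
\[
\|\delta\|_4\le5e^{-\theta\omega^2/8}\qquad\text{and}\qquad\|\Pi_1\delta+f_\omega\|\le10\,e^{-\omega^2/2}.
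\]
\end{lemma}

\begin{proof}
The inputs outside $\{1\}\cup w$ play no role, so we assume that $w=[2:p]$. Then $\Gamma\ge1+\theta$. Choose $0<\kappa<1$ with $\kappa(3+\frac12\log\frac1\kappa)\le\theta/8$, and set $c=\kappa/200$ and $J=\kappa\omega^2$. We will use the inequality $\sum_nx^n/\sqrt{n!}\le\sqrt2\,e^{x^2}$ for $x\ge0$.

Let $\ell=s/\Gamma$. By (\ref{eq:s}) and (H.3), we have $X_1+\ell\in\cL_{-1}$, $\|\ell\|^2=1/\Gamma$ and $\rho|\ell|_1\le2\rho^{-c}$. For $j+k\le n_0$, set
\[
t_{jk}=\frac{(\ii\omega X_1)^j(\ii\omega\ell)^k}{j!\,k!},\qquad
\Delta=\sum_{j<J,\ k\ge1}t_{jk},\qquad \delta=e^{-\omega^2/2}\Imag W[\Delta].
\]
If $\xi\in\cL$, $\|\xi\|\le1$ and $k\ge n_0/2$, then (W5) gives $\|(\omega\xi)^k/k!\|_4\le(3e\omega^2/k)^{k/2}\le2^{-k}$. So truncating $e^{\ii\omega\xi}$ at any degree at least $n_0/2$ changes it by at most $1$ in $L^4$.

The sum of all the $t_{jk}$ is a polynomial in $X_1+\ell$, and $\Pi_1$ vanishes on it. Hence
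\[
\Pi_1\Delta=-\sum_{j=1}^{n_0}t_{j0}-\sum_{j\ge J,\ k\ge1}\Pi_1t_{jk}.
\]
For $j,k\ge1$, Lemma~\ref{le:small} gives $|\pi(X_1^j\ell^k)|\le6\rho^j(2\rho^{-c})^k$. The last sum thus has norm at most
\[
6\rho^J(2\rho^{-c})^{n_0}\sum_n\frac{(2\omega)^n}{\sqrt{n!}}\le9\big(2^{100}e^4\rho^{\kappa/2}\big)^{\omega^2},
\]
which is at most $9$ if $\rho_0$ is small enough. The first sum is within $1$ of $e^{\ii\omega X_1}-1$. With (W4), this proves the bound on $\Pi_1\delta+f_\omega$.

For $j<J$, we have $n_0-j\ge n_0/2$. By (W4), the sum $\sum_{k=1}^{n_0-j}(\ii\omega\ell)^k/k!$ then has $L^4$ norm at most $e^{\omega^2/(2\Gamma)}+2$. Since $\ell\perp X_1$, (W3) and (W5) give
\[
\|\Delta\|_4\le3e^{\omega^2/(2\Gamma)}\sum_{j<J}\frac{(\sqrt3\,\omega)^j}{\sqrt{j!}}
\le3e^{\omega^2/(2\Gamma)}\,\kappa^{-J/2}\sqrt2\,e^{3\kappa\omega^2}
\le5\,e^{\omega^2/(2\Gamma)+\theta\omega^2/8}.
\]
We conclude with $\frac12(1-1/\Gamma)\ge\theta/4$.
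\end{proof}

\subsection{Main results on the number of runs}

The next lemma hides a small perturbation on a random set of small probability, following the principle of~\cite{bakhvalov}. From now on, all products are ordinary ones.

\begin{lemma}\label{le:hide}
There is an absolute constant $\tau_0>0$ such that the following holds under (C.1). Let $\omega\ge1$ and $0<\tau\le\tau_0$. Let $\delta$ be continuous, with
\[
\|\delta\|_4\le\tau\qquad\text{and}\qquad\ps{\Pi_1(f_\omega+\delta)}{f_\omega+\delta}\le1/20 .
\]
Then $N(1/3,\cM_3)\ge1/(4\tau)$. If moreover $|\delta|\le\tau$, the same bound holds for $\cM^b$.
\end{lemma}

\begin{proof}
The model $f=f_\omega$ is centered, with variance $(1-e^{-2\omega^2})/2>0.43$ and kurtosis at most $1/V(f)<2.4$. So there is an absolute $r_0>0$ such that any continuous $\eta$ with $\|\eta-f\|_4\le r_0$ lies in $\cM_3$ and has variance at least $0.4$.

Split $\R^p$ into cubes $C$ of side $l$. Choose continuous functions $0\le\chi_C\le1$, supported inside $C$, such that $\chi=\sum_C\chi_C$ satisfies $P_\X(\chi\ne1)\le l$. Let the $\xi_C$ be independent Bernoulli variables of parameter $\tau$, and set
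\[
\eta=f+\frac\delta\tau\sum_C\xi_C\chi_C .
\]
Then $\E_\xi\|\eta-f\|_4^4\le\tau^{-3}\|\delta\|_4^4\le\tau$. If $\tau_0$ is small enough, $\|\eta-f\|_4\le r_0$ with probability at least $0.95$. If $|\delta|\le\tau$, then $|\eta|\le2$.

Write $\eta=\eta^*+e$ with $\eta^*=f+\delta$. Then $e=\delta(\chi-1)+e'$, where $e'=\delta\sum_C(\xi_C/\tau-1)\chi_C$. Let $l\to0$. The term $\delta(\chi-1)$ tends to $0$ in $L^2$. For any fixed $g\in L^2(P_\X)$,
\[
\E_\xi\ps{e'}g^2\le\frac{\|\delta g\|_1}\tau\,\sup_C\|\delta g\mathbf 1_C\|_1\to0,
\qquad
\E_\xi\|\E(e'\mid X_1)\|^2\le\frac{\|\delta\|^2}\tau\,\sup_{C,\,x_1}P(\X\in C\mid X_1=x_1)\to0 .
\]
The second limit holds because the conditional density of $X_2$ given $X_1$ is bounded. Now,
\[
\ps{\Pi_1\eta}\eta=\ps{\Pi_1\eta^*}{\eta^*}+\ps e{\Pi_1^*\eta^*}+\ps{\Pi_1\eta}{\E(e\mid X_1)} .
\]
The operator $\Pi_1$ is bounded, and $\E_\xi\|\eta\|^2$ stays bounded. So the last two terms tend to $0$ in probability. We can therefore fix $l$ such that, with probability at least $0.9$, the model $\eta$ lies in the class under study and has $S_1\le0.1/0.4=1/4$.

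Consider a method with $N$ runs and accuracy $1/3$. On $f$, for which $S_1=1$, it returns a value below $2/3$ with probability at most $1/3$. On the random model $\eta$, it does so with probability at least $0.9\times2/3=0.6$. Run it on both models with the same internal randomness. The two executions coincide unless one of the points used for $f$ falls in a cube with $\xi_C=1$. These points are independent of $\xi$, so this event has probability at most $N\tau$. Hence $N\tau\ge0.6-1/3>1/4$.
\end{proof}

The index $S_1$ takes the values $0$ and $1$ on $\cM^b$, so at least one run is always needed. By decreasing $c$, it is thus enough to prove each lower bound when the quantity in its exponent, namely $p_*$, $1/\max_ja_j^2$ or $\rho^{-1/2}$, exceeds a constant depending on $\theta$. We may also assume that $\theta\le1/10$.

\begin{proof}[Proof of Theorem~\ref{th:cost}]
(i) Write $V=V(Y)$. We have $\E A_0=V$ and $\E A_1=V(\E(Y\mid X_1))$. Both $\E A_0^2$ and $\E A_1^2$ are at most $16KV^2$. Since $h_n$ and $g_n$ are centered,
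\[
\E A_2=\sum_n\ps\eta{h_n}\ps\eta{g_n},\qquad\E A_2^2=4\Lambda^2V^2 .
\]
By (\ref{eq:split}) and Chebyshev's inequality, with probability at least $2/3$,
\[
|\bar A_0-V|\le CV\sqrt{K/M}\qquad\text{and}\qquad|\bar A_1-\bar A_2-VS_1|\le CV(\sqrt K+\Lambda)/\sqrt M .
\]
As $|S_1|\le1+\Lambda$, the error is at most $\varepsilon$ when $M\ge C'K(1+\Lambda)^2\varepsilon^{-2}$. We conclude with the bound on $\Lambda$ in (\ref{eq:rep}).

\smallskip
(ii) For $\cM_K\supseteq\cM_3$, take $\delta$ from Lemma~\ref{le:delta} with $q=4$. Then $\Pi_1(f_\omega+\delta)=0$, and Lemma~\ref{le:hide} applies with $\tau=2e^{-\theta\mu^2p_*/8}$.

For $\cM^b$, we have to make $\delta$ bounded. We may assume that $\max_ja_j^2\le\theta$. After discarding some inputs, we then have $1+\theta\le\Gamma\le1.2$, and the new value of $p_*$ is at least the original $1/\max_ja_j^2$. Take $\delta$ from Lemma~\ref{le:delta} with an even $q\ge96/\theta$.

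Lemma~\ref{le:dual} applies with $\lambda=3/4$. Since $T^n/n!\le5^ne^{T/5}$, it gives $\|g_n\|\le110\cdot5^{n/2}$. The $g_n$ are orthogonal, and $\ps{f_\omega}{h_n}^2\le e^{-\omega^2}\omega^{2n}/n!$. Hence
\[
\|\Pi_1^*f_\omega\|\le1+110\,e^{2\omega^2}\le111\,e^{2.4\sigma}.
\]
Let $b=e^{-\theta\sigma/16}$, $\delta'=\max(-b,\min(b,\delta))$ and $\delta''=\delta'-\E(\delta'\mid X_1)$. The function $\delta''$ is continuous, and $|\delta''|\le2b$. Since $\E(\delta\mid X_1)=0$ and $\|\delta\|_q\le2b^2$,
\[
\|\delta-\delta''\|^2\le\|\delta-\delta'\|^2\le b^{2-q}\|\delta\|_q^q\le2^qb^q\le2^qe^{-6\sigma}.
\]
Using $\E(\delta''\mid X_1)=0$ and $\Pi_1(f_\omega+\delta)=0$, we obtain
\[
\ps{\Pi_1(f_\omega+\delta'')}{f_\omega+\delta''}=\ps{\delta''-\delta}{\Pi_1^*f_\omega}\le111\cdot2^{q/2}e^{-0.6\sigma}.
\]
This is below $1/20$ when $\sigma=\mu^2p_*$ is large. Lemma~\ref{le:hide} then applies to $\delta''$, with $\tau=2b$.
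\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Take $\delta$ from Lemma~\ref{le:deltagen}. For small $\rho$, we have $\omega\ge1$ and
\[
\ps{\Pi_1(f_\omega+\delta)}{f_\omega+\delta}\le20\,e^{-\omega^2/2}\le1/20 .
\]
Lemma~\ref{le:hide} applies with $\tau=5e^{-\theta\omega^2/8}$, and $\omega^2\ge\rho^{-1/2}/2000$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Let $\rho=3\sqrt{\log p/p}$. An off-diagonal entry of $R$ exceeds $\rho$ in absolute value with probability at most $2e^{-d\rho^2/2}\le2p^{-9/2}$. So (H.1) holds for all pairs with probability tending to $1$.

Fix $i$, and a set $w$ of $k=\lfloor0.52\,d\rfloor$ other indices. This is possible for large $p$. The quantity $V(X_i\mid\X_w)$ is the squared distance from a uniform unit vector to an independent subspace of dimension $k$. It is at most $0.49$, except with probability $e^{-c'p}$. This gives (H.2) with $\theta=0.04$.

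The smallest singular value of a $d\times k$ standard Gaussian matrix is below $\sqrt d-\sqrt k-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{ds}. Its columns have norm at most $2\sqrt d$, except with probability $e^{-c'p}$. Hence the smallest eigenvalue of $R_{ww}$ is at least an absolute constant $\lambda_0>0$, except with exponentially small probability. As $\beta^\top R_{ww}\beta\le1$, we get $\sum_j|\beta_j|\le\sqrt{p/\lambda_0}$. This gives (H.3) for large $p$.

We conclude by a union bound over $i$ and by Theorem~\ref{th:general}.
\end{proof}

\end{document}
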